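# Local convergence and failure of inexact interior methods with large complementarity residuals

Claude

*Autonomous unpublished manuscript*

**Abstract.** Armand, Benoist and Dussault proved that an inexact primal-dual interior method converges from a fixed neighborhood of a nondegenerate solution and, for suitable parameters, follows the central path. Besides a relative stopping test, they require the complementarity components of the residual to be smaller than the barrier parameter. We determine how far this requirement can be weakened.

First, for small barrier parameters, a larger prescribed bound preserves convergence from a full neighborhood if and only if an explicit series diverges.

Second, we drop the requirement and locate, up to absolute constants, the boundary of the local domain of guaranteed convergence. This is done for every nondegenerate problem with at least two complementarity pairs. The barrier sequence has order $1+\sigma$, the tolerance has order $1+\xi$ with $0<\sigma<\xi<1$, and the boundary parameter is tied to the barrier ratio. Along the central path, the radius of the domain is of order $\mu_0^{\sigma/(\xi(1+\xi-\sigma))}$, where $\mu_0$ is the initial barrier parameter.

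Third, failure occurs with unpreconditioned GMRES on the unreduced Newton system. The example is a separable quadratic program of condition number 2, with standard barrier and boundary parameters, any constant forcing term $\eta\le0.9$ and a dimension of order $\eta^{-2}$. From points of the central path arbitrarily near the solution, the iterates converge to a point that is not a solution.

**Key words.** interior point methods, inexact Newton method, complementarity problems, fraction to the boundary rule, domain of convergence, GMRES

## 1 Introduction

Let $\Phi:\mathbb R^{n+m+n}\to\mathbb R^{n+m}$ be smooth, and write $w=(x,y,z)$ and $v=(x,z)$. This paper deals with the mixed complementarity problem

$$F(w):=\begin{pmatrix}\Phi(x,y,z)\\ XZe\end{pmatrix}=0,\qquad v\ge0,\tag{1.1}$$

where $X=\operatorname{diag}(x)$, $Z=\operatorname{diag}(z)$ and $e=(1,\dots,1)^\top$. The optimality conditions of a nonlinear program have this form. Set $\tilde e=(0,e)$. Near a nondegenerate solution $w^*$, the equation $F(w)=\mu\tilde e$ defines the *central path* $\mu\mapsto w(\mu)$.

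An inexact interior method starts from a point with $v_0>0$ and uses positive barrier parameters $\mu_k$. At iteration $k$ it computes a step $d_k=(\Delta x_k,\Delta y_k,\Delta z_k)$ such that

$$F'(w_k)d_k=b_k+r_k,\qquad b_k:=\mu_{k+1}\tilde e-F(w_k),\tag{1.2}$$

where the residual passes the test

$$\|r_k\|\le\eta_k\|b_k\|+\zeta_k.\tag{1.3}$$

Given $\tau_k\in(0,1)$, the *fraction to the boundary rule* then sets

$$w_{k+1}=w_k+\alpha_kd_k,\qquad \alpha_k=\max\{\alpha\in(0,1]:v_k+\alpha\Delta v_k\ge(1-\tau_k)v_k\}.\tag{1.4}$$

Any sequence satisfying (1.2)–(1.4) will be called a *run*.

For exact steps, Armand and Benoist [1] gave conditions under which

$$\alpha_k=1\ \text{ for large }k\qquad\text{and}\qquad w_k=w(\mu_k)+o(\mu_k).\tag{1.5}$$

Armand, Benoist and Dussault [2] treated inexact steps under the additional requirement

$$\|r_k^c\|_\infty<\mu_{k+1},\tag{1.6}$$

where $r_k^c$ consists of the last $n$ components of $r_k$. Their Theorem 3.6 gives convergence from a fixed ball around $w^*$. It assumes that $\eta_k\le\bar\eta<1$, that $\tau_k>\bar\tau>0$, and that $\mu_k$ and $\zeta_k$ are small and tend to zero. Their Theorem 5.5 gives (1.5) under further conditions. For small $\mu_0$, these are met by

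$$\mu_{k+1}=\beta\mu_k^{1+\sigma},\qquad 1-\tau_k=\tau\,\frac{\mu_{k+1}}{\mu_k},\qquad\eta_k=\|b_k\|^\xi,\qquad\zeta_k=0,\tag{1.7}$$

with $0<\sigma<\xi\le1$, $\beta>0$ and $0<\tau<1/2$.

As noted in [2], condition (1.6) holds automatically when $\Delta z_k$ is eliminated before the linear solve. It is a real restriction when an iterative solver works on the unreduced system, a formulation that is attractive because of its conditioning [8]. It also has no counterpart in the inexact Newton theory of Dembo, Eisenstat and Steihaug [5]. Our aim is to find out how much of it is needed. We obtain three results.

* **Relaxing the bound.** Replace (1.6) by $\|r_k^c\|_\infty\le\mu_{k+1}+\chi_k$. Convergence from a full neighborhood persists if
$$\sum_k\frac1{\chi_k}\prod_{j<k}(1-\tau_j)=\infty.$$
Otherwise it fails, for small barrier parameters and any forcing term that is a positive nondecreasing function of $\|b_k\|$ (Theorem 3.2).

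* **Dropping the bound.** Assume (1.7) with $\xi<1$, and let $n\ge2$, $w_0$ be near $w^*$ and $\mu_0$ be small. The outcome is decided by comparing the first tolerance $\|b_0\|^{1+\xi}$ with
$$\max\Big\{\mu_1,\ \tau^{\frac1{1+\xi}}\Big(\frac{\mu_1}{\mu_0}\Big)^{\frac1{1+\xi-\sigma}}\min_i\,[x_0]_i[z_0]_i\Big\}.$$
Below one fifth of this number, every run satisfies (1.5). Above ten times this number, some run converges to a point that is not a solution (Theorem 5.1). Both statements hold for every nondegenerate problem.

* **An actual solver.** Unpreconditioned GMRES [9] fails on a separable quadratic program, even from $w_0=w(\mu_0)$ with $\mu_0$ arbitrarily small (Theorem 6.3). Take this start, a fixed barrier ratio $\gamma\le1/10$ and $\tau_k\ge1-\gamma/2$. The forcing terms must then be of order $n^{-1/2}$ to guarantee convergence, and this order suffices (Proposition 6.4). Under (1.6), any constant less than one will do.

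Steplengths that collapse at the boundary are known from the example of Wächter and Biegler [10]; see also [4]. There the steps are exact, the problem is nonconvex and the iterates stay far from the solution. The failures found here are local and are caused by inexactness. Positive results that allow a complementarity residual, such as those of Bellavia [3] and Gondzio [7], keep the iterates in a neighborhood of the central path. We know of no earlier matching upper and lower bounds on the domain of convergence of (1.2)–(1.4).

Section 2 collects the basic estimates, and Section 3 proves the series criterion. Section 4 contains one-step bounds, from which the domain of convergence is derived in Section 5. Section 6 presents the GMRES example.

## 2 Notation, assumptions and basic results

The $i$-th component of $x$ is $[x]_i$, the norm $\|\cdot\|$ is Euclidean, and $B(w,\delta)$ is an open ball. We write $f_k=\|b_k\|$. Throughout, $w^*$ is a solution of (1.1) that is nondegenerate in the following sense.

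**Assumption 2.1** The function $F$ is differentiable near $w^*$, and $F'$ is Lipschitz continuous there with constant $L$.

**Assumption 2.2** The matrix $F'(w^*)$ is invertible.

No row of $F'(w^*)$ vanishes, so exactly one of $[x^*]_i$ and $[z^*]_i$ is positive. Exchanging the names of these two variables does not affect (1.2)–(1.4). We may therefore suppose that $x^*=0<z^*$.

By the inverse function theorem, there are positive constants $\bar\delta,K,a,a'$ such that Assumption 2.1 holds on $B(w^*,\bar\delta)$ and, for all $w,w'$ in this ball,

$$\|F'(w)^{-1}\|\le K,\qquad\|w-w'\|\le K\|F(w)-F(w')\|,\qquad a\le[z]_i\le a'.\tag{2.1}$$

We work in the sets
$$\mathcal N_\delta=\{w\in B(w^*,\bar\delta):v>0,\ \|F(w)\|\le\delta\}.$$
Each of them contains all points with $v>0$ in some ball around $w^*$.

The first lemma combines the usual inexact Newton estimate with a formula for the steplength.

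**Lemma 2.3** *Let $\bar\eta,\bar\tau\in(0,1)$ and $\bar c=(1-\bar\eta)/2$. There is $\delta_0>0$ with the following property. Let $\delta\le\delta_0$, $w_k\in\mathcal N_\delta$, $\eta_k\le\bar\eta$, $\tau_k\ge\bar\tau$ and*
$$\nu_k:=\sqrt n\,\mu_{k+1}+\zeta_k\le\bar c\,\delta/3.$$
*Then $w_{k+1}\in\mathcal N_\delta$, $\|d_k\|\le4K\delta$, and*

$$F(w_{k+1})=(1-\alpha_k)F(w_k)+\alpha_k(\mu_{k+1}\tilde e+r_k)+R_k,\qquad\|R_k\|\le\tfrac L2\alpha_k^2\|d_k\|^2,\tag{2.2}$$

$$\|F(w_{k+1})\|\le(1-\bar c\,\alpha_k)\|F(w_k)\|+3\alpha_k\nu_k.\tag{2.3}$$

*Moreover, the numbers $\omega_{k,i}=[\Delta z_k]_i/[z_k]_i$ satisfy $|\omega_{k,i}|\le1/2$, and*

$$\alpha_k=\frac{\tau_k}{\max\{\tau_k,\phi_{k,1},\dots,\phi_{k,n}\}},\qquad\phi_{k,i}:=1+\omega_{k,i}-\frac{\mu_{k+1}+[r_k^c]_i}{[x_k]_i[z_k]_i}.\tag{2.4}$$

*Proof.* Choose $\delta_0$ such that $5K\delta_0<\bar\delta$, $4LK^2\delta_0\le\bar c$ and $4K\delta_0\le a\min\{\bar\tau,1/2\}$. By (1.3) we have $\|r_k\|\le\bar\eta\|F(w_k)\|+\nu_k$, hence
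$$\|d_k\|\le2K(\|F(w_k)\|+\nu_k)\le4K\delta.$$
Since $\|w_k-w^*\|\le K\delta$, the step stays in $B(w^*,\bar\delta)$, and Taylor's formula gives (2.2). The two bounds on $\|d_k\|$ give $\|R_k\|\le\bar c\,\alpha_k(\|F(w_k)\|+\nu_k)$. This proves (2.3), and then $w_{k+1}\in\mathcal N_\delta$.

Next, $|\omega_{k,i}|\le\|d_k\|/a\le\min\{\bar\tau,1/2\}$, so the variables $z$ do not restrict $\alpha_k$. Dividing the $i$-th complementarity row of (1.2) by $[x_k]_i[z_k]_i$ gives $-[\Delta x_k]_i/[x_k]_i=\phi_{k,i}$. Formula (2.4) follows. □

We say that the index $i$ *blocks* if $\phi_{k,i}$ attains the maximum in (2.4). In that case $[x_{k+1}]_i=(1-\tau_k)[x_k]_i$. Formula (2.4) also shows that, for $u\ge0$,

$$\max_i\phi_{k,i}\le1+u\quad\Longrightarrow\quad1-\alpha_k\le1-\tau_k+u.\tag{2.5}$$

We will often use (2.2) in the form

$$b_{k+1}=(1-\alpha_k)b_k-\alpha_kr_k-R_k-(\mu_{k+1}-\mu_{k+2})\tilde e.\tag{2.6}$$

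When $\zeta_k=0$ we have $\|d_k\|\le2Kf_k$. With $M=\max\{2K/a,\,2LK^2\}$, this gives

$$|\omega_{k,i}|\le Mf_k,\qquad\|R_k\|\le M\alpha_kf_k^2.\tag{2.7}$$

## 3 Convergence

In this section we fix $\bar\eta$, $\bar\tau$ and $\delta\le\delta_0$. We suppose that $\eta_k\le\bar\eta$, $\tau_k\ge\bar\tau$ and $\nu_k\le\bar c\,\delta/3$ for all $k$, and that $\nu_k\to0$. Given numbers $\chi_k\ge0$, we replace (1.6) by

$$\|r_k^c\|_\infty\le\mu_{k+1}+\chi_k.\tag{3.1}$$

The next lemma follows an argument of Eisenstat and Walker [6].

**Lemma 3.1** *Every run that starts in $\mathcal N_\delta$ converges. If $\sum_k\alpha_k=\infty$, its limit is $w^*$.*

*Proof.* The steps $d_k$ are bounded, so the run converges if $\sum\alpha_k<\infty$. Otherwise, let $\varepsilon>0$. For large $k$ we have $3\nu_k\le\bar c\,\varepsilon$, and (2.3) gives
$$\|F(w_{k+1})\|-\varepsilon\le(1-\bar c\,\alpha_k)(\|F(w_k)\|-\varepsilon).$$
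Thus $\limsup\|F(w_k)\|\le\varepsilon$. Since $\varepsilon$ is arbitrary, (2.1) gives $w_k\to w^*$. □

Define
$$T_k=\prod_{j<k}(1-\tau_j),\qquad S=\sum_{k\ge0}\frac{T_k}{\chi_k},$$
with $S=\infty$ if some $\chi_k$ vanishes for infinitely many $k$. If only finitely many $\chi_k$ vanish, we start the method after the last such index, so that all $\chi_k$ are positive.

**Theorem 3.2** *Let Assumptions 2.1–2.2 and the conditions of this section hold.*

*(i) If $S=\infty$, every run that starts in $\mathcal N_\delta$ and satisfies (3.1) converges to $w^*$.*

*(ii) Let $\eta_k=\psi(\|b_k\|)$, where $\psi:(0,\infty)\to(0,\bar\eta]$ is nondecreasing. There is $\mu^\circ>0$, depending only on $F$, $\delta$ and $\psi$, with the following property. If $S<\infty$ and $\mu_k\le\mu^\circ$ for all $k$, then some run starts in $\mathcal N_\delta$, satisfies (3.1), and converges to a point where $F\ne0$.*

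*Proof.* (i) Rule (1.4) gives $x_k\ge T_kx_0$. By (2.4) and (3.1),
$$\phi_{k,i}\le\frac32+\frac{\chi_k}{aT_k[x_0]_i}.$$
Hence $\alpha_k\ge c\min\{1,T_k/\chi_k\}$, where $c>0$ does not depend on $k$ and the minimum is $1$ if $\chi_k=0$. Therefore $\sum\alpha_k=\infty$, and Lemma 3.1 applies.

(ii) Choose $\bar w\ne w^*$ with $[\bar x]_1=0$ and all other components of $\bar v$ positive. Take it so close to $w^*$ that $0<\bar f:=\|F(\bar w)\|<\delta$. Choose $\varrho>0$ such that the closed ball $\mathcal B$ of center $\bar w$ and radius $\varrho$ lies in $B(w^*,\bar\delta)$, and $\bar f/2\le\|F\|\le\delta$ on $\mathcal B$. Set
$$\varepsilon=\psi(\bar f/4)\,\bar f/8,\qquad\mu^\circ=\min\{\varepsilon,\ \bar f/(4\sqrt n)\}.$$
Whenever $w_k\in\mathcal B$, we have $f_k\ge\bar f/4$, so the tolerance in (1.3) is at least $2\varepsilon$.

Let $\chi_k'=\min\{\chi_k,\varepsilon\}$. Since $T_k\le(1-\bar\tau)^k$, the sum $S'=\sum T_k/\chi_k'$ is finite. Take $h>0$ with
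$$a'hS'\le1\qquad\text{and}\qquad h+4K\delta\,a'hS'\le\varrho.$$
Let $w_0$ be $\bar w$ with its first component replaced by $h$. At each iteration, use the residual whose only nonzero component is
$$[r_k^c]_1=-(\mu_{k+1}+\chi_k').$$

We show by induction that $w_k\in\mathcal B$ and $[x_k]_1=hT_k$. If this holds up to index $k$, then $r_k$ satisfies (1.3) and (3.1), and
$$\phi_{k,1}\ge\frac12+\frac{\chi_k'}{a'hT_k}\ge\frac32\ge\phi_{k,i}\qquad(i\ne1).$$
So the index $1$ blocks, $[x_{k+1}]_1=hT_{k+1}$ and $\alpha_k\le a'hT_k/\chi_k'$. Summing the steps gives $\|w_{k+1}-\bar w\|\le h+4K\delta\,a'hS'\le\varrho$, which completes the induction. The limit of the run lies in $\mathcal B$, where $F$ does not vanish. □

The asymptotic analysis of [2] assumes $1-\tau_k\le\tau\mu_{k+1}/\mu_k$ with $\tau<1/2$, so that $T_k\le\tau^k\mu_k/\mu_0$. If $\{\mu_k\}$ is geometric, then $S<\infty$ for $\chi_k=\varepsilon\mu_{k+1}$. Thus the right side of (1.6) cannot be replaced by $(1+\varepsilon)\mu_{k+1}$ for any $\varepsilon>0$.

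With the sequences (1.7) there is more room. The choice $\chi_k=\tau^k\mu_k$, which is eventually far larger than $\mu_{k+1}$, preserves convergence. The choice $\chi_k=\varepsilon\mu_k$ does not.

## 4 Technical lemmas

We now impose nothing on the residual except (1.3). Sections 4 and 5 use the following setting.

**Assumption 4.1** We have $n\ge2$, and the parameters are given by (1.7) with $0<\sigma<\xi<1$, $\beta>0$ and $0<\tau<1/2$.

The endpoint $\xi=1$ is left out, because there the remainder $R_k$ can be as large as the tolerance. Put
$$p=1+\xi,\qquad\kappa=\frac1{1+\xi-\sigma},\qquad\gamma_k=\frac{\mu_{k+1}}{\mu_k},\qquad t_k=1-\tau_k=\tau\gamma_k,\qquad\theta_k=\tau^{1/p}\gamma_k^\kappa.$$
We have $(1+p)\kappa-1=(1+\sigma)\kappa$ and $(1+\sigma)/\kappa=p+\sigma(\xi-\sigma)$. Together with (1.7), these identities give

$$\gamma_{k+1}=\gamma_k^{1+\sigma},\qquad\theta_{k+1}=\theta_k^{1+p}/t_k,\qquad p\kappa<1+\sigma.\tag{4.1}$$

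We follow the tolerance, the smallest complementarity product, and their ratio:
$$\epsilon_k=f_k^p=\eta_kf_k,\qquad s_k=\min_i\,[x_k]_i[z_k]_i,\qquad\rho_k=\epsilon_k/s_k.$$

We fix a small $\delta>0$, then a small $\mu^*\in(0,1)$, and consider $w_0\in\mathcal N_\delta$ and $\mu_0\le\mu^*$. By induction, Lemma 2.3 with $\bar\eta=\bar\tau=1/2$ gives $w_k\in\mathcal N_\delta$ and $f_k\le2\delta$ for all $k$. Since $0<\xi<1$, we may take $\delta$ so small that

$$\sqrt n\,\eta_k\le10^{-3},\qquad Mf_k\le10^{-2}\eta_k,\tag{4.2}$$

and that $w(\mu)\in\mathcal N_\delta$ for $0<\mu\le\delta/\sqrt n$. We take $\mu^*$ so small that, for all $k$,

$$\gamma_k\le\tfrac1{100},\quad\theta_k\le\tfrac1{10},\quad32t_k^p\le t_{k+1},\quad\gamma_{k+1}\le\theta_k^p,\quad4(3\sqrt n\,\mu_{k+1})^p\le\mu_{k+2}.\tag{4.3}$$

This is possible because, by (4.1) and $\sigma<\xi$, each left side divided by its right side is a constant times a positive power of $\mu_k$.

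The first lemma shows that a run is safe once the tolerance has fallen below the barrier parameter. The second half of its proof is a special case of [2, Theorem 5.5], which we verify directly.

**Lemma 4.2** *If $\epsilon_l\le\mu_{l+1}$ for some $l$, then the run satisfies (1.5).*

*Proof.* Suppose that $\epsilon_k\le\mu_{k+1}$. Then $\mu_{k+1}+[r_k^c]_i\ge0$, so (2.4), (2.5) and (2.7) give $1-\alpha_k\le t_k+Mf_k$. By (2.6) and (4.2),
$$f_{k+1}\le t_kf_k+2Mf_k^2+\epsilon_k+\sqrt n\,\mu_{k+1}\le t_kf_k+3\sqrt n\,\mu_{k+1}.$$
Raising this to the power $p\le2$ gives
$$\frac{\epsilon_{k+1}}{\mu_{k+2}}\le\frac{2t_k^p}{\gamma_{k+1}}+\frac{2(3\sqrt n\,\mu_{k+1})^p}{\mu_{k+2}}.$$
The right side is less than $1$ by (4.3), and it tends to zero. Hence these estimates hold for all $k\ge l$, and $f_k^2\le\epsilon_k=o(\mu_{k+1})$.

Let $u_k=\|F(w_k)\|_\infty/\mu_k$. We have $f_ku_k\mu_k\le f_k(f_k+\mu_{k+1})=o(\mu_{k+1})$, so (2.2) yields
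$$u_{k+1}\le\tau u_k+1+o(1).$$
As $\tau<1/2$, we get $u_k\le2$ for large $k$, and thus $f_k=O(\mu_k)=o(\gamma_k)$. For large $k$ it follows that
$$\phi_{k,i}\le1+Mf_k-\frac{\mu_{k+1}-\epsilon_k}{2\mu_k}=1-\frac{\gamma_k}2+o(\gamma_k)\le\tau_k.$$
Therefore $\alpha_k=1$ and $F(w_{k+1})=\mu_{k+1}\tilde e+o(\mu_{k+1})$. Now (2.1) gives (1.5). □

The other two lemmas concern the case $\epsilon_k\ge\mu_{k+1}$. Each of the last $n$ components of $-b_k$ is at least $s_k-\mu_{k+1}$. In this case, therefore,
$$\sqrt n\,s_k\le f_k+\sqrt n\,\mu_{k+1}\le1.01f_k.$$
Multiplying by $\rho_k$, and using $n\ge2$ and (4.2), we obtain

$$\sqrt n\,\epsilon_k\le1.01\rho_kf_k,\qquad\eta_k\le0.72\rho_k,\qquad Mf_k\le0.01\rho_k.\tag{4.4}$$

**Lemma 4.3** *If $\epsilon_k\ge\mu_{k+1}$, then for every residual satisfying (1.3),*
$$f_{k+1}\le(t_k+3\rho_k)f_k\qquad\text{and}\qquad s_{k+1}\ge0.9\,t_ks_k.$$

*Proof.* We have $\phi_{k,i}\le1+Mf_k+\rho_k\le1+1.01\rho_k$. By (2.5), (2.6) and (4.4),
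$$f_{k+1}\le(t_k+1.01\rho_k)f_k+\eta_kf_k+Mf_k^2+\sqrt n\,\epsilon_k\le(t_k+3\rho_k)f_k.$$
The second bound follows from $x_{k+1}\ge t_kx_k$ and $z_{k+1}\ge(1-Mf_k)z_k$. □

When $t_k\le\rho_k\le1$, a single residual attains both bounds up to constants. It pushes a small product toward zero, and the shortened step then limits the decrease of $f_k$.

**Lemma 4.4** *Let $\epsilon_k\ge10\mu_{k+1}$ and $\hat\rho_k=\min\{1,\rho_k\}$. There is a residual with $\|r_k\|=\epsilon_k$ and $r_k^\top(b_k+r_k)=0$ for which*

$$\alpha_k\le\frac2{2+\rho_k},\qquad s_{k+1}\le2t_ks_k,\qquad f_{k+1}\ge\tfrac15\hat\rho_kf_k,\tag{4.5}$$

*and*

$$f_{k+1}\ge(1-2\alpha_k)f_k-\sqrt n\,\mu_{k+1}.\tag{4.6}$$

*Proof.* Let $i$ be an index with $[x_k]_i[z_k]_i=s_k$. Let $q$ be the unit coordinate vector of the $i$-th complementarity equation, and let $\hat b=b_k/f_k$.

We claim that $|q^\top\hat b|\le1/\sqrt2$. If $s_k\ge\mu_{k+1}$, then another complementarity component of $b_k$ is at least as large in absolute value, because $n\ge2$. If $s_k<\mu_{k+1}$, then $|q^\top\hat b|\le\mu_{k+1}/f_k\le\eta_k$. This proves the claim.

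Let $g$ be the normalized projection of $q$ onto the orthogonal complement of $\hat b$. Then $q^\top g\ge1/\sqrt2$. Define
$$r_k=-\epsilon_k\Big(\eta_k\hat b+\sqrt{1-\eta_k^2}\;g\Big).$$
We have $\|r_k\|=\epsilon_k$ and $r_k^\top b_k=-\epsilon_k^2$, as required. Since $\eta_k\le10^{-3}$, we also have $[r_k^c]_i\le-0.7\epsilon_k$. By (2.4) and (4.4),
$$\phi_{k,i}\ge1-0.01\rho_k+0.6\rho_k=1+0.59\rho_k.$$
This gives the bound on $\alpha_k$ and shows that some index $j$ blocks. For that index,
$$1+0.59\rho_k\le\phi_{k,j}\le1+0.01\rho_k+\frac{\epsilon_k}{[x_k]_j[z_k]_j}.$$
Thus $[x_k]_j[z_k]_j\le s_k/0.58$, and $s_{k+1}\le t_k(1+Mf_k)s_k/0.58\le2t_ks_k$.

Finally, take the scalar product of (2.6) with $\hat b$. Since $\hat b^\top r_k\le0$,
$$f_{k+1}\ge(1-\alpha_k)f_k-M\alpha_kf_k^2-\sqrt n\,\mu_{k+1},$$
which implies (4.6). Moreover $1-\alpha_k\ge\hat\rho_k/3$, while (4.2) and (4.4) give $Mf_k\le0.01\hat\rho_k$ and $\sqrt n\,\mu_{k+1}\le0.101\hat\rho_kf_k$. The last bound in (4.5) follows from $1/3-0.111>1/5$. □

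## 5 Asymptotic behavior

By the last two lemmas, the worst value of $\rho_{k+1}$ is of order $\rho_k^{1+p}/t_k$ when $\epsilon_k\ge10\mu_{k+1}$ and $t_k\le\rho_k\le1$. By (4.1), the sequence $\{\theta_k\}$ solves this recurrence. We now show that it separates convergence from failure.

**Theorem 5.1** *Let Assumptions 2.1, 2.2 and 4.1 hold. There are $\delta>0$ and $\mu^*>0$ such that the following holds for all $w_0\in\mathcal N_\delta$ and $\mu_0\le\mu^*$.*

*(i) If $\|b_0\|^{1+\xi}\le\max\{\mu_1,\ \theta_0s_0/5\}$, then every run from $w_0$ converges to $w^*$ and satisfies (1.5).*

*(ii) If $\|b_0\|^{1+\xi}\ge10\max\{\mu_1,\ \theta_0s_0\}$, then some run from $w_0$ converges to a point on the boundary of $\{v\ge0\}$ where $F\ne0$.*

*Proof.* We take $\delta$ and $\mu^*$ as in Section 4.

(i) By Lemma 4.2, it is enough to refute the supposition that $\epsilon_k>\mu_{k+1}$ for all $k$. Under this supposition $\rho_0\le\theta_0/5$, and Lemma 4.3 gives

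$$\epsilon_{k+1}\le(t_k+3\rho_k)^p\epsilon_k,\qquad\rho_{k+1}\le\frac{\rho_k(t_k+3\rho_k)^p}{0.9\,t_k}.\tag{5.1}$$

Assume first that $\rho_k>t_k$ for all $k$, and put $\lambda_k=4.5\rho_k/\theta_k$. Since $4^p/0.9\le4.5^p$, relations (5.1) and (4.1) give $\lambda_{k+1}\le\lambda_k^{1+p}$. As $\lambda_0\le0.9$, we obtain
$$\tau\gamma_0^{(1+\sigma)^k}=t_k<\rho_k\le\lambda_k\le0.9^{(1+p)^k}.$$
This is false for large $k$, because $p>\sigma$. Hence $\rho_l\le t_l$ for some $l$.

Whenever $\rho_k\le t_k$, inequalities (5.1) and (4.3) give
$$\rho_{k+1}\le18t_k^p\le t_{k+1},\qquad\epsilon_{k+1}\le16t_k^p\epsilon_k\le\tfrac12\gamma_{k+1}\epsilon_k.$$
So $\epsilon_k/\mu_{k+1}$ is at least halved at each iteration from $l$ on. This contradicts the supposition.

(ii) We use the residual of Lemma 4.4 at every iteration. Put $\ell_k=\rho_k/(10\theta_k)$. We first show by induction that $\epsilon_k\ge10\mu_{k+1}$ and $\ell_k\ge1$, so that the lemma always applies. This holds for $k=0$. If it holds for $k$, then $\hat\rho_k\ge10\theta_k$, and (4.5), (4.3) and (4.1) give
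$$\epsilon_{k+1}\ge(\hat\rho_k/5)^p\epsilon_k\ge\theta_k^p\epsilon_k\ge\gamma_{k+1}\epsilon_k\ge10\mu_{k+2}$$
and

$$\rho_{k+1}\ge\frac{\rho_k(\hat\rho_k/5)^p}{2t_k},\qquad\ell_{k+1}\ge2^\xi\ell_k\Big(\frac{\hat\rho_k}{10\theta_k}\Big)^p\ge2^\xi.\tag{5.2}$$

This completes the induction.

Suppose that $\rho_k\le1$ for all $k$. Then (5.2) gives $\ell_{k+1}\ge\ell_k^{1+p}$, so that $\log\ell_k\ge(1+p)^{k-1}\xi\log2$ for $k\ge1$. On the other hand, $\log\ell_k\le\log(1/\theta_k)=O((1+\sigma)^k)$. These bounds are incompatible, so $\rho_l>1$ for some $l$.

For $k\ge l$, relations (5.2), (4.5) and (4.3) give inductively
$$\rho_{k+1}\ge\frac{\rho_k}{50t_k}\ge2\rho_k,\qquad\frac{\mu_{k+2}}{f_{k+1}}\le5\gamma_{k+1}\frac{\mu_{k+1}}{f_k}\le\frac12\,\frac{\mu_{k+1}}{f_k}.$$
Since $\alpha_k\le2/\rho_k$, both $\sum\alpha_k$ and $\sum\mu_{k+1}/f_k$ are finite. Thus the run converges to a point $\bar w$. Every $f_k$ is positive, and by (4.6) the ratios $f_{k+1}/f_k$ are at least $1$ minus a summable sequence. Consequently $\|F(\bar w)\|=\lim f_k>0$. Finally $s_k\to0$ by (4.5), so $\bar w$ lies on the boundary. □

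**Corollary 5.2** *In the setting of Theorem 5.1, let $w_0=w(\mu)$ with $\mu_0\le\mu\le\delta/\sqrt n$, and set*
$$\vartheta=\frac{\sigma}{\xi(1+\xi-\sigma)}.$$
*There are constants $c,C>0$, independent of $\mu$ and $\mu_0$, with the following properties. If $\mu\le c\mu_0^\vartheta$, every run satisfies (1.5). If $\mu\ge C\mu_0^\vartheta$, some run converges to a point that is not a solution.*

*Proof.* Here $s_0=\mu$ and $\sqrt n\,\mu/2\le f_0\le\sqrt n\,\mu$. Hence $\epsilon_0/(\theta_0s_0)$ lies between two constant multiples of $(\mu/\mu_0^\vartheta)^\xi$. It remains to check that $\epsilon_0\ge10\mu_1$ in the second case. This holds for large $C$, since $p\vartheta<p\kappa<1+\sigma$. □

For the exponents $\sigma=0.4$ and $\xi=0.5$ used in the experiments of [2], the radius is of order $\mu_0^{8/11}$. At the first iteration, the test (1.3) implies (1.6) only up to a radius of order $\mu_0^{14/15}$. There is thus a range in which (1.6) may be violated without harm. However, the radius tends to zero with $\mu_0$, whereas under (1.6) it does not depend on $\mu_0$.

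The residuals of Lemma 4.4 can be produced by a minimal residual method. Define a right preconditioner $G_k$ by
$$F'(w_k)G_k^{-1}=I+r_kb_k^\top/f_k^2.$$
This matrix is at distance $\eta_k$ from the identity. Since $r_k^\top(b_k+r_k)=0$, the first GMRES iterate from zero has residual $r_k$ and passes (1.3). These preconditioners are chosen for the purpose, and we do not claim that the exponent $\vartheta$ is attained without preconditioning. The next section shows that failure itself needs no such choice.

## 6 Illustration with GMRES

Let $n\ge2$ and $H=\operatorname{diag}(1,2,\dots,2)$. Consider the problem

$$\text{minimize }\ \tfrac12x^\top Hx+e^\top x\quad\text{subject to }\ x\ge0,\qquad F(w)=\begin{pmatrix}Hx+e-z\\ XZe\end{pmatrix}.\tag{6.1}$$

Its solution $w^*=(0,e)$ satisfies Assumptions 2.1–2.2. We take $\zeta_k=0$ and solve (1.2) by GMRES in exact arithmetic, from the zero vector and without preconditioner. The $j$-th GMRES iterate minimizes the residual norm over the span of $b_k,\dots,F'(w_k)^{j-1}b_k$. The step $d_k$ is the first iterate that passes (1.3).

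After the unknowns and the equations are grouped by index, $F'(w)$ is block diagonal, with blocks
$$J_i=\begin{pmatrix}H_{ii}&-1\\ [z]_i&[x]_i\end{pmatrix}.$$
We call $w$ *symmetric* if its pairs of index $2,\dots,n$ coincide. Points of the central path are symmetric, and GMRES steps preserve symmetry. It is therefore enough to follow the indices $i=1,2$.

We drop the subscript $k$, write $\mu^+$ for $\mu_{k+1}$ and put $N=\sqrt{n-1}$. The blocks of $b$ are
$$b^{(i)}=(-\pi_i,c_i),\qquad\pi_i=H_{ii}[x]_i+1-[z]_i,\qquad c_i=\mu^+-[x]_i[z]_i.$$
In this section, all constants implied by $O(\cdot)$ are absolute.

**Lemma 6.1** *Let $w$ be symmetric with $c_2\ne0$, and suppose that*
$$\|w-w^*\|_\infty\le\varepsilon,\qquad\|b^{(1)}\|+N|\pi_2|\le\varepsilon N|c_2|.$$
*If $\varepsilon$ is below an absolute constant, then the first GMRES iterate has a residual norm larger than $0.9\|b\|$. The second has a residual norm at most $2\|b^{(1)}\|$, and its blocks are*
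$$d^{(1)}=\begin{pmatrix}c_1-\pi_1\\ 2c_1+\pi_1\end{pmatrix}+O(\varepsilon\|b^{(1)}\|),\qquad d^{(2)}=\begin{pmatrix}c_2\\ 2c_2\end{pmatrix}+O(\varepsilon|c_2|).$$

*Proof.* Let $J=F'(w)$ and $A_i=\left(\begin{smallmatrix}i&-1\\1&0\end{smallmatrix}\right)$ for $i=1,2$. Then $J_i=A_i+O(\varepsilon)$, and both $\|J\|$ and $\|J^{-1}\|$ are $O(1)$.

Up to errors of norm $O(\varepsilon\|b\|)$, the vector $b$ has blocks $0,(0,c_2),\dots,(0,c_2)$, and $Jb$ has blocks $0,(-c_2,0),\dots,(-c_2,0)$. Thus $b/\|b\|$ and $Jb/\|b\|$ are orthonormal up to $O(\varepsilon)$. This proves the first claim.

Define a polynomial $Q$ by
$$1-\lambda Q(\lambda)=\det(J_2-\lambda I)/\det J_2.$$
The characteristic polynomial of $A_2$ is $(1-\lambda)^2$, so the coefficients of $Q$ are within $O(\varepsilon)$ of those of $2-\lambda$. By the Cayley–Hamilton theorem, $I-J_2Q(J_2)=0$. For the first block,
$$I-J_1Q(J_1)=(I-A_1)^2+O(\varepsilon)=-A_1+O(\varepsilon),$$
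and $\|A_1\|\le\sqrt3$. So the vector $\tilde d=Q(J)b$ has a residual norm at most $2\|b^{(1)}\|$. The same then holds for the second GMRES iterate $d=a_0b+a_1Jb$.

It follows that $\|d-\tilde d\|=O(\|b^{(1)}\|)=O(\varepsilon\|b\|)$. Near orthonormality gives $(a_0,a_1)=(2,-1)+O(\varepsilon)$. Hence $d^{(i)}=(2I-A_i)b^{(i)}+O(\varepsilon\|b^{(i)}\|)$. Together with $|\pi_2|\le\varepsilon|c_2|$, this gives the stated formulas. □

The step in $[x]_1$ contains the term $-\pi_1$, which does not shrink as $[x]_1$ approaches zero. This is what traps the iterates.

**Lemma 6.2** *There is an absolute constant $\varepsilon_1\in(0,1)$ with the following property. Let $P,D>0$ satisfy $\max\{P,D,P/(ND)\}\le\varepsilon_1$. Let $w_l$ be a symmetric iterate at which*
$$\pi_1=P,\qquad[x]_1\le P/8,\qquad[x]_2=D,\qquad N|\pi_2|\le3P.$$
*For all $k\ge l$, suppose that $\mu_{k+1}\le\min\{P/16,\,0.6D\}$, and that $60P/(ND)\le\eta_k\le0.9$ whenever $\|b_k\|\ge ND/20$. Then, for any $\tau_k\in(0,1)$, we have $\sum_{k\ge l}\alpha_k\le1/4$, and the run converges to a point with $\pi_1\ge5P/8$ and $[x]_2\ge0.7D$.*

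*Proof.* We show by induction that every iterate from $l$ on satisfies

$$\tfrac58P\le\pi_1\le P,\qquad0<[x]_1\le P/8,\qquad0.7D\le[x]_2\le D,\qquad N|\pi_2|\le3P.\tag{6.2}$$

At a point satisfying (6.2) we have $[z]_i=1+O(\varepsilon_1)$. For small $\varepsilon_1$ this gives
$$-P/7\le c_1\le P/16,\qquad-1.1D\le c_2\le-D/20.$$
In particular $\|b^{(1)}\|\le1.1P$ and $\|b\|\ge ND/20$, so the tolerance is at least $3P$. Lemma 6.1 applies with $\varepsilon=O(\varepsilon_1)$. Hence GMRES stops at its second iterate, with $\|r\|\le3P$.

Write $\Delta\pi_1=[\Delta x]_1-[\Delta z]_1$. For small $\varepsilon_1$, Lemma 6.1 gives $-1.2D\le[\Delta x]_2<0$ and
$$\begin{aligned}[\Delta x]_1&=c_1-\pi_1+O(\varepsilon_1P)\le-P/2,\\ \Delta\pi_1&=-2\pi_1-c_1+O(\varepsilon_1P)<0,\\ \Delta\pi_1-3[\Delta x]_1&=\pi_1-4c_1+O(\varepsilon_1P)>0.\end{aligned}$$

Suppose now that (6.2) holds for $w_l,\dots,w_k$. Since $[x_{k+1}]_1>0$, the first of these lines gives $\sum_{j=l}^k\alpha_j\le1/4$. Therefore $0.7D\le[x_{k+1}]_2\le D$. Along these steps $[x]_1$ and $\pi_1$ decrease, while $\pi_1-3[x]_1$ increases from a value of at least $5P/8$. This gives the first two conditions of (6.2) at $w_{k+1}$.

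The first $n$ components of $F$ are affine. Hence the new value of $N|\pi_2|$ is at most $(1-\alpha_k)3P+\alpha_k\|r_k\|\le3P$, which completes the induction. The steps are bounded and the steplengths are summable, so the run converges. □

**Theorem 6.3** *Apply the GMRES method described above to problem (6.1).*

*(i) There is an absolute constant $C_0$ with the following property. Let $0<\eta\le0.9$, $0<\gamma\le1/10$, $n\ge C_0(\eta\gamma)^{-2}$ and $0<\mu_0\le n^{-1/2}$. Suppose that*
$$\eta\le\eta_k\le0.9,\qquad\mu_1=\gamma\mu_0,\qquad\mu_k\le\mu_1/2\ \ (k\ge2),\qquad\tau_0\ge1-\gamma/2.$$
*Then the run from $w_0=w(\mu_0)$ converges to a point that is not a solution.*

*(ii) Let $n\ge2$ be arbitrary, and let $\eta_k=\psi(\|b_k\|)$ with $\psi:(0,\infty)\to(0,0.9]$ nondecreasing. Every neighborhood of $w^*$ contains a point $w_0$ with $v_0>0$ such that, whenever $\sup_k\mu_k$ is small enough, the run from $w_0$ converges to a point that is not a solution.*

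*Proof.* (i) At $w_0$ we have $\pi_i=0$, $c_i=-(1-\gamma)\mu_0$, $[x]_i=\mu_0(1+O(\mu_0))$ and $[z]_i=1+O(\mu_0)$. Lemma 6.1 applies with $\varepsilon=O(1/N)$. Since $2\|b^{(1)}\|=2\|b\|/\sqrt n\le\eta\|b\|$, GMRES stops at its second iterate. At $w_0+d_0$ we have
$$[x]_i=\mu_1\Big(1+O\Big(\frac1{\gamma N}\Big)\Big),\qquad[z]_i=1+O(\mu_0),\qquad\pi_1=\Big(1-\gamma+O\Big(\frac1N\Big)\Big)\mu_0.$$
For large $C_0$, this full step is accepted by (1.4).

Let $P$ and $D$ be the values of $\pi_1$ and $[x]_2$ at $w_1$. For large $C_0$, this point satisfies
$$0.89\mu_0\le P\le1.01\mu_0,\qquad0.99\mu_1\le[x]_i\le1.01\mu_1,\qquad N|\pi_2|\le\|r_0\|\le2\mu_0.$$
Therefore $[x]_1\le P/8$, $N|\pi_2|\le3P$, and $\mu_k\le\min\{P/16,\,0.6D\}$ for $k\ge2$. Furthermore $P$ and $D$ are $O(1/N)$, and
$$P/(ND)=O(1/(\gamma N))=O(\eta/\sqrt{C_0}).$$
Lemma 6.2 thus applies with $l=1$ if $C_0$ is large.

(ii) Take any small $D\le\varepsilon_1$, and then
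$$P=\min\{\varepsilon_1D,\ \psi(ND/20)\,ND/60\}.$$
Let $x_0=(P/8,D,\dots,D)$ and $z_0=Hx_0+e-(P,0,\dots,0)$. This point tends to $w^*$ as $D\to0$. If $\sup_k\mu_k\le P/16$, Lemma 6.2 applies with $l=0$. □

Part (i) covers, for instance, $\mu_k=10^{-k}\mu_0$ and $\tau_k=0.9995$, with any constant forcing term in $(0,0.9]$. For small $\mu_0$, every hypothesis of [2, Theorem 3.6] then holds except (1.6). Part (ii) shows that no forcing function, however fast it vanishes, restores a ball of convergence independent of the barrier sequence, even with two variables.

We finish by showing that, for fixed $\gamma$, the order $\eta^{-2}$ of the dimension in part (i) is the smallest possible.

**Proposition 6.4** *Consider any problem satisfying Assumptions 2.1–2.2, and let $\gamma\in(0,1)$. Suppose that*
$$\mu_k=\gamma^k\mu_0,\qquad\tau_k\ge1-\gamma/2,\qquad\eta_k\le\gamma/(5\sqrt n),\qquad\zeta_k=0.$$
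*If $\mu_0$ is small enough, every run from $w(\mu_0)$ satisfies (1.6) and converges to $w^*$.*

*Proof.* For small $\mu_0$, Lemma 2.3 applies at every iteration. We show by induction that $f_k\le4\sqrt n\,\mu_k$, which is true for $k=0$.

If it holds for $k$, then $\|r_k\|\le0.8\mu_{k+1}$, which gives (1.6). By (2.4), (2.5) and (2.7), we have $1-\alpha_k\le\gamma/2+Mf_k$. For small $\mu_0$ we also have $2Mf_k\le\gamma/20$. Then (2.6) gives
$$f_{k+1}\le(\gamma/2+2Mf_k)f_k+0.8\mu_{k+1}+\sqrt n\,\mu_{k+1}\le4\sqrt n\,\mu_{k+1}.$$
Hence $F(w_k)\to0$, and $w_k\to w^*$ by (2.1). □
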